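# Bandits Suffice: a Simple Proof of the BAMDP Potential-Based Shaping Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward bonus can speed up learning, but it can also change which behavior is best. The BAMDP Potential-Based Shaping Theorem of Lidayan, Dennis and Russell says that the history-dependent bonuses which always preserve Bayes-optimality are exactly the potential-based ones. We give a short, elementary proof. Using finitely many bandits, we show that a safe bonus must pay the same total for repeating any one step forever as for repeating any other. The potential then follows in one line. The published necessity argument treats only the first transition, and we show that its method cannot be completed. Ours covers every history and every state space. We also state the convergence conditions that the original omits, and show that the theorem fails if they are dropped.

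## 1 Introduction

Reinforcement learning (RL) agents are often trained with pseudo-rewards, such as a bonus for novelty or for progress toward a goal. The danger is that collecting the bonus becomes more attractive than solving the task. For Markov decision processes (MDPs), Ng, Harada and Russell [1] identified the bonuses that are always safe: they are discounted differences of a potential. Lidayan, Dennis and Russell [2, Theorem 4.2] state the same characterization for Bayes-Adaptive MDPs (BAMDPs), where the MDP is unknown and the bonus may depend on the whole history.

Sufficiency is a telescoping sum. Necessity is harder, because an unsafe bonus may misbehave only after a long history that a sensible agent seems to have no reason to produce. Rewards are also part of the history, so tuning a reward to expose the problem can change the bonus itself.

We reduce necessity to one comparison: after a given history, repeat one step forever, or repeat another. Suppose the bonus prefers the second continuation. We put almost all prior weight on a bandit in which both continuations are nearly deterministic and every action has mean reward zero. The small remaining weight breaks the tie in favor of the first continuation. The true objective obeys the tie-breaker, and the shaped objective overrules it. A safe bonus must therefore value all such continuations equally, and their common value gives the potential. The full proof, in Appendix A, uses no outside results.

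## 2 Background

### 2.1 MDPs and BAMDPs

Fix a nonempty state set $\mathcal S$, an action set $\mathcal A$ with at least two elements, and a discount $\gamma\in(0,1)$. An MDP specifies an initial state distribution and, for each state and action, a distribution over *outcomes* $(r,s')\in\mathbb R\times\mathcal S$. A *step* $e=(a,r,s')$ is an action together with an outcome. A *history* is a finite sequence $h_t=s_0e_1\dots e_t$, and a *trajectory* $\omega$ is an infinite one. We write $he^k$ and $he^\infty$ for $h$ followed by $k$, or infinitely many, copies of $e$.

An *RL algorithm* $\bar\pi$ maps histories to distributions over actions. In the BAMDP with prior $p$, one MDP is drawn from $p$ and the algorithm is run in it. The algorithm is *Bayes-optimal* if it maximizes

$$\mathcal J_p(\bar\pi)=\mathbb E_{p,\bar\pi}\Big[\sum_{t\ge0}\gamma^t r_{t+1}\Big].$$

All functions are taken to be measurable, and all priors to have finite expected returns.

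### 2.2 Pseudo-rewards

A *pseudo-reward* is a real function $F$ on histories with at least one step. Its *pseudo-return*, and the objective of the *shaped BAMDP*, are

$$\Phi(\omega)=\sum_{t\ge0}\gamma^tF(h_{t+1}),\qquad \mathcal J'_p(\bar\pi)=\mathcal J_p(\bar\pi)+\mathbb E_{p,\bar\pi}[\Phi].$$

As in [2], histories record only the true rewards. Both objectives are linear in $p$.

We call $F$ *regular* if the series for $\Phi$ converges uniformly to a bounded function. In other words, the tails

$$\tau_N=\sup_\omega\Big|\sum_{t\ge N}\gamma^tF(h_{t+1})\Big|$$

satisfy $\tau_0<\infty$ and $\tau_N\to0$. This holds whenever $|F(h_t)|$ is bounded by a polynomial in $t$, as it is for the count-based examples in [2]. Note that $|\Phi|\le\tau_0$, and that two trajectories with the same prefix $h_N$ have pseudo-returns within $2\tau_N$ of each other.

## 3 A Prior Can Dictate a Trajectory

By a *bandit* we mean an MDP with a fixed initial state $s_0$ whose outcome distribution depends only on the action. For each action, we may prescribe **any mean reward**, together with **any probabilities for finitely many outcomes**, provided these sum to less than 1. To do so, take $K$ large and split the leftover probability between the new outcomes $(K,s_0)$ and $(-K,s_0)$ so that the mean is as prescribed. All our bandits are built this way.

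An algorithm *follows* a trajectory if, at each of its prefixes, it takes the trajectory's next action with probability 1.

**Lemma 3.1.** *For every history $h$ and step $e$, there is a prior $q$ on finitely many bandits, with mean rewards in $\{0,1\}$, under which every Bayes-optimal algorithm follows $he^\infty$.*

*Proof sketch.* We make the posterior act as a clock. Bandit $k$ favors the action wanted at time $k$. Its posterior weight at time $t$ is proportional to $\lambda^{(k-t)^2}$, with $\lambda$ small. The full proof is in Appendix A.1.

## 4 Only Potential-Based Shaping Preserves Bayes-Optimality

### 4.1 Potential-Based Shaping on Histories

**Definition 4.1.** A pseudo-reward $F$ is a *BAMDP potential-based shaping function* (BAMPF) if there is a real function $\phi$ on histories such that

$$F(he)=\gamma\phi(he)-\phi(h)\quad\text{for all }h\text{ and }e,$$

and $\gamma^t\phi(h_t)\to0$ uniformly as $t\to\infty$.

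Neither the decay of $\gamma^t\phi$ nor the regularity of $F$ is stated in [2], although the proof there discards the term $\gamma^t\phi(h_t)$ and sums infinite series of pseudo-rewards. Appendix B shows that the theorem is false if either condition is dropped.

### 4.2 The Shaping Theorem

**Theorem 4.2 (BAMDP Potential-Based Shaping Theorem).** *Let $F$ be a regular pseudo-reward.*

- *(Sufficiency) If $F$ is a BAMPF, then for every prior the shaped and original BAMDPs have the same optimal algorithms.*
- *(Necessity) If $F$ is not a BAMPF, then for some prior on finitely many bandits, no optimal algorithm of the shaped BAMDP is optimal for the original BAMDP.*

*Proof sketch.* The pseudo-return of a BAMPF is $-\phi(h_0)$, which no algorithm can affect. For necessity, mixing a zero-mean bandit with a little of the prior from Lemma 3.1 shows that $\Phi(he^\infty)$ cannot depend on $e$ when $F$ is safe. Since $he^\infty=(he)e^\infty$, the negated pseudo-return after $h$ is then a potential. The full proof is in Appendix A.2.

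### 4.3 Comparison with the Original Argument

The necessity argument in [2, Appendix A.1] fixes a candidate potential and selects a transition on which it errs by $\Delta$. It then builds one known three-state MDP, offsets a reward by $\Delta/2$, and compares four Q-values. Two steps are not justified:

1. The history before the selected transition is taken to be the initial one, although the error may occur only later.
2. The offset reward enters the history, but $F$ is evaluated as if that reward were zero.

No choice of a single known MDP can repair the argument. Fix a history $g$ with at least one step, and let $F$ equal $-1$ at $g$ and $0$ elsewhere. This $F$ is regular. It is not a BAMPF, since $\Phi$ takes two values from the same initial state. If some Bayes-optimal $\bar\pi$ avoids $g$ almost surely, then every shaped-optimal $\bar\pi'$ satisfies

$$\mathcal J_p(\bar\pi')\ge\mathcal J'_p(\bar\pi')\ge\mathcal J'_p(\bar\pi)=\mathcal J_p(\bar\pi),$$

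so it too is Bayes-optimal. Now let $\mathcal S$ and $\mathcal A$ be finite, and let $g$ take two different actions in the same state. Every known MDP has a deterministic stationary optimal policy, which avoids $g$. Hence no known MDP exposes $F$.

The same inequality shows that any proof of necessity must yield, for each $g$, a prior under which all Bayes-optimal algorithms reach $g$ with positive probability. Lemma 3.1 does this unavoidable work with one application of Bayes' rule. The rest of our proof is a single comparison of two algorithms. It needs no auxiliary states, no optimal Q-values and no cases.

## 5 Related Work

**Potential-Based Shaping.** The telescoping argument is due to Ng et al. [1], and the BAMDP statement to Lidayan et al. [2]. Our formula for the potential is also that of [2], with their fixed repeated step replaced by an arbitrary one. Showing that this choice is irrelevant is what makes the potential identity immediate. Jenner et al. [3] characterize bounded potential shaping in MDPs by returns that depend only on the initial state, a viewpoint we share. The recent survey [4] reports the BAMDP theorem, and we know of no other proof of its necessity direction.

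**Boundary Conditions.** Grześ [5] explains the role of the terminal potential in episodic tasks. Forbes et al. [6] observe that general intrinsic rewards can be written as potential differences, and give a boundary condition sufficient for preserving optimality. The first example in Appendix B is an infinite-horizon form of their observation.

**Priors That Control Behavior.** The closest antecedent of Lemma 3.1 is the dogmatic prior of Leike and Hutter [7], which makes a Bayesian agent keep to a chosen policy. Their indifference prior, like our zero-mean bandit, makes all policies tie. The dogmatic prior uses an environment that remembers and punishes deviations. An MDP on a fixed state space need not have such memory, so we keep track of time in the posterior instead.

## 6 Discussion

Whether a pseudo-reward is safe in every BAMDP is decided by finite mixtures of bandits, even when there is only one state. Our construction uses rare, large rewards to set means independently of the likely observations. Some use of unrestricted rewards is necessary: if rewards are confined to a bounded interval, then $F(h_t)=r_t$ is regular and safe but is not a BAMPF. We do not characterize the safe pseudo-rewards in that restricted setting.

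## Appendix A: Full Proofs

Write $D=1/(1-\gamma)$. All bandits below start in the initial state of $h$.

### A.1 Proof of Lemma 3.1

Let $h$ have $n$ steps. Let $h_t$ be the prefixes of $he^\infty$, and let $a_t$ be the action following $h_t$, so that $a_t=a_n$ for $t\ge n$. Fix $\lambda>0$ with $(n+1)(1+D)\lambda<1$.

For $k=0,\dots,n$, let $M_k$ be a bandit in which:

- action $a_k$ has mean reward 1, and all other actions have mean reward 0;
- every action produces each of the at most $n+1$ distinct outcomes in $he^\infty$ with probability $\lambda^{2(n+1-k)}$.

The prescribed probabilities sum to at most $(n+1)\lambda^2<1$, so $M_k$ exists. Set $q(M_k)\propto\lambda^{k^2}$. By Bayes' rule,

$$q(M_k\mid h_t)\ \propto\ \lambda^{k^2+2(n+1-k)t}\ \propto\ \lambda^{(k-t)^2}.$$

The largest weight is at $k=\min(t,n)$, and each other weight is at most $\lambda$ times as large. So at $h_t$, with posterior probability at least $1-n\lambda$, the action with mean 1 is $a_t$.

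From $h_t$, repeating $a_t$ forever therefore has expected return at least $(1-n\lambda)D$. Starting with any other action gives at most $n\lambda+D-1$, which is strictly less by the choice of $\lambda$. Hence a Bayes-optimal algorithm that reaches $h_t$ with positive probability takes $a_t$ there with probability 1. It then reaches $h_{t+1}$ with positive probability, and induction on $t$ finishes the proof. ∎

### A.2 Proof of Theorem 4.2

*Proof (Sufficiency).* On every trajectory,

$$\sum_{t<N}\gamma^tF(h_{t+1})=\gamma^N\phi(h_N)-\phi(h_0)\ \longrightarrow\ -\phi(h_0).$$

Thus $\mathcal J'_p-\mathcal J_p=-\mathbb E_p[\phi(h_0)]$, which does not depend on the algorithm. ∎

*Proof (Necessity).* Assume that for every prior on finitely many bandits, some algorithm is optimal for both objectives. We show that $F$ is a BAMPF.

**Step 1: $\Phi(he^\infty)$ does not depend on $e$.** It is enough to compare steps $e,e'$ with different actions $a,a'$, because two steps with the same action can both be compared with a third. By symmetry, suppose for contradiction that

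$$\Delta=\Phi(he'^{\,\infty})-\Phi(he^\infty)>0.$$

Choose $N$, and then $\delta\in(0,1)$, so that $2\tau_N+2\tau_0N\delta\le\Delta/3$. Let $M$ be a bandit in which:

- every action has mean reward 0;
- actions $a$ and $a'$ produce the steps $e$ and $e'$, respectively, with probability $1-\delta$;
- every step of $h$ has positive probability under its action.

Let $\rho>0$ be the product of the probabilities of the steps of $h$. Take $q$ from Lemma 3.1 for $he^\infty$, and set $p=(1-\varepsilon)M+\varepsilon q$, where $\varepsilon\in(0,1)$ is small enough that

$$(1-\varepsilon)\rho\Delta/3>\varepsilon(D+2\tau_0).\tag{1}$$

Let $\bar\pi$ be optimal for both $\mathcal J_p$ and $\mathcal J'_p$. Since $\mathcal J_M=0$, we have $\mathcal J_p=\varepsilon\mathcal J_q$. So $\bar\pi$ is Bayes-optimal for $q$, and it follows $he^\infty$. Let $\bar\pi'$ agree with $\bar\pi$, except that it takes $a'$ at $h$ and at all extensions of $h$. Then $\bar\pi'$ follows $he'^{\,\infty}$.

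In $M$, both algorithms reach $h$ with probability $\rho$, and they behave identically otherwise. Given that it reaches $h$, each stays on its own trajectory for $N$ more steps with probability at least $1-N\delta$. Its conditional expected pseudo-return is therefore within $2\tau_N+2\tau_0N\delta\le\Delta/3$ of that trajectory's pseudo-return.

So switching from $\bar\pi$ to $\bar\pi'$ gains at least $\rho\Delta/3$ in $\mathcal J'_M$. It loses at most $D+2\tau_0$ in $\mathcal J'_q$, since $0\le\mathcal J_q\le D$ and $|\Phi|\le\tau_0$. By (1), $\mathcal J'_p(\bar\pi')>\mathcal J'_p(\bar\pi)$, a contradiction.

**Step 2: the potential.** By Step 1 and $\gamma>0$, the value

$$\phi(h)=-\sum_{k\ge0}\gamma^kF(he^{k+1})$$

is the same for every step $e$. Using the same $e$ at $h$ and at $he$, and splitting off the first term, gives

$$-\phi(h)=F(he)-\gamma\phi(he).$$

Finally, $|\gamma^t\phi(h_t)|\le\tau_t\to0$. Hence $F$ is a BAMPF. ∎

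*Remark.* The same proofs give three variants.

- **Weaker decay.** Sufficiency needs only that $\mathbb E[\phi(h_0)]$ is finite and that $\gamma^N\mathbb E[\phi(h_N)]\to0$ for each algorithm, with expected returns read as limits of expected partial sums.
- **Growth in the state.** Step 1 uses finitely many states. If $F$ is regular only within each finite set of states, we still obtain a potential, with uniform decay within each such set.
- **Finite horizon.** For a fixed horizon, bounded $F$ and $0<\gamma\le1$, truncate all trajectories and replace $D$ by the remaining discounted horizon. The decay condition becomes $\phi=0$ on histories of full length.

## Appendix B: The Conditions Cannot Be Dropped

**Decay of the potential.** Every pseudo-reward satisfies $F(he)=\gamma\phi(he)-\phi(h)$ for some unrestricted $\phi$: set $\phi(h_0)=0$ and $\phi(he)=(\phi(h)+F(he))/\gamma$. With unrestricted potentials, this line proves necessity for all $F$, but sufficiency is false. For example, if action $a$ pays 1 and all others pay 0, then a bonus of 2 for another action changes the optimal algorithm.

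**Regularity.** The pseudo-reward $F(h_t)=r_t$ doubles every return, so it preserves optimality for every prior. Its pseudo-return depends on the actions taken, even in a deterministic bandit, so it is not a BAMPF. Necessity therefore requires a growth restriction on $F$.

**Two actions.** With one action there is only one algorithm, so every pseudo-reward preserves optimality.
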